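# A short convergence proof for the QBB global optimization method

Claude

*Autonomous unpublished manuscript*

## Abstract

The QBB method of Zhu and Kuno minimizes a twice continuously differentiable function over a simplex, subject to inequality constraints of the same smoothness. We give a short, self-contained proof of its convergence, for quadratic coefficients that satisfy the method's Hessian condition and stay bounded. One inequality shows that every point of a selected simplex is feasible and optimal up to a constant times the diameter of that simplex. A pigeonhole argument shows that longest-edge bisection, with ratio bounded away from zero, drives the diameters to zero in every norm. Under any exhaustive subdivision, an infinite run therefore accumulates only at global minimizers, and a run on an infeasible problem is finite. The run is also finite if both tolerances are positive and at least one point is tested in each iteration.

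**Key words.** Global optimization, branch-and-bound, QBB, longest-edge bisection, quadratic underestimator.

## 1. Introduction

Phase equilibrium and process design lead to nonconvex programs whose local solutions can be misleading. Branch-and-bound methods solve such programs globally by subdividing the domain and solving a convex relaxation on each piece. The αBB method (Adjiman et al., 1998) does this on boxes. The QBB method (Zhu and Kuno, 2001, 2005) uses simplices, and replaces each nonconvex term by a convex quadratic that interpolates it at the vertices. Its main theoretical result is global convergence, stated in Propositions 2.6.1 and 2.6.2 of the 2001 report. References below to "the report" are to that version.

The argument of the report follows the classical scheme of Horst and Tuy (1996). It proves that the relaxations are valid and that their values increase under subdivision. It then passes to the limit in the relaxed problems along a nested sequence, and identifies the limits of the lower and upper bounds. That identification is asserted without an error estimate, and exhaustiveness of bisection is cited. The standard proofs of exhaustiveness combine the Euclidean formula for the length of a median with a counting argument. See Kearfott (1978), Horst (1997) and, for conforming partitions, Korotov and Křížek (2026). The report allows any norm. Bisection in other norms was studied computationally by Salmerón et al. (2016), and Dickinson (2014) showed that some plausible claims of exhaustiveness are false.

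More direct analyses exist for related algorithms. Dym (2020) and Zhang et al. (2023) deduce termination from a gap that vanishes with the diameter, for a cube and for a convex feasible set respectively. Kirst et al. (2015) treat nonconvex constraints on boxes. We borrow from this work the idea of arguing through the diameter of the selected set. The barycentric identity in Section 2.2 is also familiar from the theory of interpolation error (Waldron, 1998).

In this paper the convergence proof is reduced to two short estimates.

1. Lemma 2.2.1 obtains validity and accuracy of the relaxation from a single formula. It applies to every point of a simplex, so optimality follows by substituting the point in question. Monotonicity of the bounds, limits of relaxed problems and convergence of the upper bounds are not needed for this.
2. Proposition 2.1.1 proves exhaustiveness from the triangle inequality and the pigeonhole principle. It needs no Euclidean geometry and covers all norms and ratios at once. We have not found this argument in the literature.

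No result of the report is assumed. Apart from elementary convexity and compactness, the only outside result is König's lemma, which is needed only for subdivisions other than bisection.

## 2. The QBB global optimization algorithm

Let $S^0\subset\mathbb R^n$ be an $n$-simplex, and let $f,g_1,\dots,g_m$ be $C^2$ on a neighborhood of it. The problem is

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t.}\quad g_i(x)\le 0\ \ (i=1,\dots,m),\quad x\in S^0 .
$$

Its optimal value is $f^*$, with $f^*=+\infty$ if (P) is infeasible. Fix any norm on $\mathbb R^n$, and let $\delta(X)$ denote the diameter of a set $X$. The diameter of a simplex is the length of its longest edge.

### 2.1 Simplicial partition

Let $S$ have vertices $V^0,\dots,V^n$, and let $U\in S$ be a point other than a vertex. For each $i$ such that the $i$th barycentric coordinate of $U$ is positive, replacing $V^i$ by $U$ gives a *child* of $S$. The children cover $S$ and have disjoint interiors.

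A *branch* is a sequence of simplices, each a child of the preceding one. A subdivision process is *exhaustive* if every infinite branch shrinks to a point. For nested compact sets, this is equivalent to the diameters tending to zero.

Fix $\alpha\in(0,1/2]$. A *bisection* takes $U=(1-t)V^i+tV^j$, where $[V^i,V^j]$ is a longest edge and $\alpha\le t\le 1-\alpha$. Ties may be broken arbitrarily. Put $N=n(n+1)/2$, the number of edges.

**Proposition 2.1.1.** *Every branch $T_0,\dots,T_N$ of bisections satisfies*

$$
\delta(T_N)\le(1-\alpha^N)\,\delta(T_0).
$$

*In particular, bisection is exhaustive.*

**Proof.** Let each new vertex inherit the index of the vertex it replaces. Put $d=\delta(T_0)$, and in each simplex of the branch define the *slacks*

$$
\sigma_{ij}=d-\|V^i-V^j\|\ge0,\qquad\text{so that }\sigma_{jj}=d .
$$

When $V^i$ is replaced by $(1-t)V^i+tV^j$, the triangle inequality gives

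$$
\sigma_{il}^{\rm new}\ \ge\ (1-t)\sigma_{il}+t\sigma_{jl}\ \ge\ \alpha(\sigma_{il}+\sigma_{jl})\qquad(l\ne i).
$$

The slacks not involving $i$ are unchanged. Thus every slack keeps at least the fraction $\alpha$ of its value, and the edge just cut ($l=j$) has slack at least $\alpha d$.

List the edges cut in $T_0,\dots,T_{N-1}$, together with a longest edge of $T_N$. Among these $N+1$ index pairs, some pair occurs twice, say in $T_r$ and $T_s$ with $r<s$. Its slack is at least $\alpha d$ in $T_{r+1}$, hence at least $\alpha^{s-r}d\ge\alpha^Nd$ in $T_s$. Since it is a longest edge of $T_s$, we have $\delta(T_N)\le\delta(T_s)\le(1-\alpha^N)d$. ∎

### 2.2 Quadratic underestimation function

Let $h$ be any of $f,g_1,\dots,g_m$. Fix a decomposition $h=c+u$ into $C^2$ functions, where $c$ is convex on $S^0$ and collects the terms that are kept unchanged. The choices $c=0$ and general $c$ give the report's relaxations (QP(S)) and (QP(S)′).

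**Definition 2.2.1.** For a simplex $S\subseteq S^0$, choose coefficients $a_i=a_i(h,S)\ge0$ and put $q_S(z)=\sum_i a_iz_i^2$. Let $Q_S$ be the unique function that differs from $q_S$ by an affine function and equals $u$ at the vertices of $S$. The *underestimator* of $h$ is the convex function $H_S=c+Q_S$.

Throughout, the coefficients satisfy two conditions.

**(A1)** The function $u-q_S$ is concave on $S$.

**(A2)** The numbers $a_i(h,S)$ have a common upper bound.

These conditions hold for the coefficient rules of QBB. With $M=\nabla^2u$, those rules require, for all $i$ and all $x\in S$, either

$$
2a_i\ge\lambda_{\max}(M(x))\qquad\text{or}\qquad 2a_i\ge M_{ii}(x)+\sum_{j\ne i}|M_{ij}(x)|, \tag{1}
$$

with the same alternative for every $i$. Each gives $z^TM(x)z\le2q_S(z)$, which implies (A1). For the second alternative, use $2|z_iz_j|\le z_i^2+z_j^2$.

The maxima of the right-hand sides of (1) over $S$ are at most their maxima over $S^0$, which gives (A2). The same holds for inclusion-monotone interval enclosures that are finite on the initial box. Both conditions are preserved under sums, so terms may be treated separately, with zero coefficients for concave terms.

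**Lemma 2.2.1.** *There is a constant $C$ such that, for every $h$ and $S$ as above,*

$$
h(y)-C\,\delta(S\cup\{y\})\ \le\ H_S(x)\ \le\ h(x)\qquad(x\in S,\ y\in S^0).
$$

**Proof.** Write $x=\sum_i\lambda_iV^i$ in barycentric coordinates. As functions of $z$, the difference $Q_S(z)-q_S(z-x)$ is affine and $u(z)-q_S(z-x)$ is concave on $S$. The two agree at the vertices. Evaluating them at $z=x$ gives

$$
Q_S(x)=\sum_i\lambda_i\big[u(V^i)-q_S(V^i-x)\big]\le u(x), \tag{2}
$$

which is the upper estimate.

Let $L$ be a Lipschitz constant on $S^0$ for all the functions $c$ and $u$. By (A2), there is one constant $K$ with $q_S(z)\le K\|z\|^2$ for all $h$, $S$ and $z$. Put $d=\delta(S\cup\{y\})$. Each bracket in (2) is at least $u(y)-Ld-Kd^2$, and $c(x)\ge c(y)-Ld$. So $C=2L+K\delta(S^0)$ works. ∎

Write $F_S$ and $G_{i,S}$ for the underestimators of $f$ and $g_i$. The lower bound on $S$ is

$$
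\mu(S)=\min\{F_S(x):x\in S,\ G_{i,S}(x)\le0\text{ for all }i\},\qquad\min\emptyset=+\infty .
$$

The upper estimate of the lemma gives

$$
\mu(S)\le f(x)\quad\text{for every feasible }x\in S. \tag{3}
$$

If $\mu(S)<+\infty$, the lower estimate, applied at a minimizer of the relaxation, gives

$$
f(y)\le\mu(S)+C\delta(S\cup\{y\}),\qquad g_i(y)\le C\delta(S\cup\{y\})\qquad(y\in S^0). \tag{4}
$$

### 2.3 Steps of the algorithm

Choose tolerances $\varepsilon_c,\varepsilon_f\ge0$. A point of $S^0$ is *$\varepsilon_f$-feasible* if $g_i\le\varepsilon_f$ there for all $i$. As in the report, the convex relaxations are taken to be solved exactly.

**Step 1 – Initialization.** Set $k=0$ and start with an empty list. Let $\gamma_0$ be $+\infty$, or the value of $f$ at a known feasible point.

**Step 2 – Upper bound.** Test finitely many points of $S^k$, possibly none. Examples are the vertices, the center, or the output of a local solver. Let $\gamma_{k+1}$ be the minimum of $\gamma_k$ and the values of $f$ at the $\varepsilon_f$-feasible tested points. If it is finite, keep a point attaining it as the *incumbent*.

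**Step 3 – Partition.** Subdivide $S^k$. Put each child $T$ with $\mu(T)<\gamma_{k+1}$ on the list, and discard the others.

**Step 4 – Lower bound.** Increase $k$ by one. Let $\mu_k$ be the least value of $\mu$ on the list, or $+\infty$ if the list is empty.

**Step 5 – Stopping test and selection.** If $\gamma_k\le\mu_k+\varepsilon_c$, stop. Otherwise remove from the list a simplex $S^k$ with $\mu(S^k)=\mu_k$, and return to Step 2.

### 2.4 Proof of convergence to the global minimum

At Step 4, each feasible point $x$ lies in a listed simplex or in a discarded one. By (3), the first case gives $\mu_k\le f(x)$. The second gives $\gamma_k\le f(x)$, because $\gamma_k$ is nonincreasing. Hence

$$
\min\{\mu_k,\gamma_k\}\le f^*. \tag{5}
$$

If the algorithm does not stop, then $\mu_k<\gamma_k$, so $\mu_k$ is finite and $\mu_k\le f^*$. Now (4) yields, for every selected simplex $S^k$ with $k\ge1$ and **every** $y\in S^k$,

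$$
\boxed{\,f(y)-C\delta(S^k)\le\mu_k\le f^*,\qquad g_i(y)\le C\delta(S^k)\quad(i=1,\dots,m).\,} \tag{6}
$$

**Theorem 2.4.1.** *Assume (A1) and (A2), and allow any subdivision rule.*

**(a)** *If a strictly decreasing sequence of generated simplices has intersection $\{x^*\}$, then $x^*$ is an optimal solution of (P).*

**(b)** *If the algorithm stops with $\gamma_k=+\infty$, then (P) is infeasible. If it stops with $\gamma_k<+\infty$, the incumbent is $\varepsilon_f$-feasible and its value is at most $f^*+\varepsilon_c$.*

**Proof.** (a) Each simplex of the sequence properly contains a generated simplex, so it was selected and subdivided. Put $y=x^*$ in (6) and let the diameters tend to zero. This gives $g_i(x^*)\le0$ and $f(x^*)\le f^*$.

(b) At termination, $\gamma_k\le\min\{\mu_k,\gamma_k\}+\varepsilon_c\le f^*+\varepsilon_c$ by (5). ∎

**Theorem 2.4.2.** *Assume (A1) and (A2), and let the subdivision be exhaustive, as bisection is in every norm.*

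**(a)** *If the run is infinite, then (P) is feasible, $\mu_k\to f^*$, and every accumulation point of every sequence $y^k\in S^k$ is optimal. In particular, the algorithm stops whenever (P) is infeasible.*

**(b)** *If $\varepsilon_f=0$ and a feasible point is tested in infinitely many iterations, then $\gamma_k\to f^*$ and every accumulation point of the incumbents is optimal.*

**(c)** *If $\varepsilon=\min\{\varepsilon_c,\varepsilon_f\}>0$ and at least one point is tested in each iteration, the algorithm stops. With bisection it makes at most $2^{Nr}$ subdivisions, where $r\ge1$ is any integer with $C(1-\alpha^N)^r\delta(S^0)\le\varepsilon$.*

**Proof.** (a) For any $\eta>0$, only finitely many generated simplices have diameter at least $\eta$. For bisection this holds because Proposition 2.1.1 bounds their depth. In general they form a finitely branching rooted tree with no infinite branch, and such a tree is finite by König's lemma. No simplex is selected twice, so $\delta(S^k)\to0$.

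By compactness, $(y^k)$ has an accumulation point. By (6), every accumulation point is feasible and has value at most $f^*$, so it is optimal. Consequently $f(y^k)\to f^*$, and (6) gives $\mu_k\to f^*$.

(b) Along the iterations in question, let $y^k$ be a feasible tested point. Then $f^*\le\gamma_{k+1}\le f(y^k)\to f^*$ by (a). Since $\gamma_k$ is nonincreasing, it tends to $f^*$. The incumbents lie in the closed feasible set and have values $\gamma_k$, so their accumulation points are optimal.

(c) Suppose that $k\ge1$ and $C\delta(S^k)\le\varepsilon$, and let $y\in S^k$ be tested. By (6), $y$ is $\varepsilon_f$-feasible, so $\gamma_{k+1}\le f(y)$. Every simplex $T$ on the next list satisfies $\mu(T)\ge f(y)-\varepsilon$. For a child of $S^k$ this follows from (4). For an older simplex it follows from $\mu(T)\ge\mu_k$ and (6). Hence $\gamma_{k+1}\le\mu_{k+1}+\varepsilon_c$, and the algorithm stops.

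An infinite run would contain such a $k$, since $\delta(S^k)\to0$. Under bisection, every simplex of depth at least $Nr$ is small enough, and at most $2^{Nr}-1$ simplices have smaller depth. ∎

**Remarks.**

(I) Theorem 2.4.1(a) is Proposition 2.6.1 of the report, and Theorem 2.4.2(a),(b) contains its Proposition 2.6.2. The points $y^k$ may be relaxed minimizers, local solutions or any other points of $S^k$, including points of its children. No feasible point has to be known in advance.

(II) The report also gives closed formulas for the coefficients of special terms. They are covered whenever they satisfy (1) and stay bounded. As printed, its Section 2.4.4 omits a factor 2 from the Hessian of $x^TQx$, and its Section 2.4.6 has a sign error in the Hessian of $x_i/x_j$. The correct Hessians must be used there.

## 3. Two examples

These examples are not needed for the proof. They explain the form of its hypotheses.

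**Example 3.1 (condition (A2) cannot be dropped).** The report uses (A2) implicitly, when it takes the coefficients to be nonincreasing under subdivision. Consider minimizing $f(x)=x$ on $[0,1]$, with $c=0$, midpoint bisection and $\varepsilon_c<1$. Take the coefficient $8/\delta(S)^2$ if $1\in S$, and zero otherwise. Then (A1) holds.

If $1\in S$, the underestimator lies 2 below $f$ at the midpoint of $S$, so $\mu(S)\le-1$. All other intervals have $\mu(S)\ge0$, and $\gamma_k\ge0$. The algorithm therefore selects $[1-2^{-k},1]$ for every $k$, and these intervals shrink to the maximizer.

**Example 3.2 (the number $N$ in Proposition 2.1.1 cannot be reduced).** Take the simplex with vertices $e_0,\dots,e_n\in\mathbb R^{n+1}$, with $\ell_1$ distances on its $n$-dimensional affine hull. Move $V^0$ halfway toward $V^1,\dots,V^n$ in turn, then move $V^1$ halfway toward $V^2,\dots,V^n$, and so on.

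Just before the edge with indices $i<j$ is cut, $V^j=e_j$ and $V^i$ is supported on $\{i,\dots,j-1\}$. That edge has length 2, the largest possible. So these are legitimate bisections, and the diameter is unchanged after $N-1$ of them. In the Euclidean norm, by contrast, $n$ midpoint bisections multiply the diameter by at most $\sqrt3/2$ (Kearfott, 1978). That sharper rate is therefore false in general norms, and convergence does not require it.

## 4. Conclusion

For coefficients satisfying (A1) and (A2), the convergence of QBB follows from inequality (6) once the selected simplices shrink. Inequality (6) comes from the barycentric formula (2) and the selection rule. Under bisection, the simplices shrink because some edge must be chosen twice among any $N+1$ consecutive simplices of a branch. The same two facts give finite termination on infeasible problems. They also give an explicit iteration bound when the tolerances are positive and a point is tested in each iteration.
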